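\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Implementing Fisher's Exact Test with P-value Buckets:\\ a Square-Root Law for the Effort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For large contingency tables, the p-value of Fisher's exact test is usually simulated. Placing it in a p-value bucket near a threshold $\alpha$ then takes of order $1/\alpha$ samples, whatever the stopping rule. We ask how much effort is needed by an algorithm that may use the table itself. We present a randomized algorithm which, for every two-way table with $N$ observations and any numbers of rows and columns, returns a correct bucket with arbitrarily high probability in time
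\[
N^{O(1)}\exp\bigl(O(\sqrt{\log(1/\alpha)})\bigr).
\]
Here $\alpha$ is the lowest threshold, and the buckets are assumed to have a fixed relative overlap. The time is polynomial in $N$ under an explicit condition on the expected cell counts. We also prove that, under the randomized exponential time hypothesis, the square root cannot be replaced by any smaller power. This lower bound extends to the exact chi-squared and likelihood ratio tests. The results are theoretical: the degree of our polynomial is large.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Independence in a two-way table is commonly tested with Fisher's exact test, in the form given by \cite{FH}. Its p-value $p$ is a sum over tables with the observed margins. When there are too many of these, software falls back on simulated tables \citep{Patefield}, and the reported significance becomes random.

\cite{GHD} show how to control this randomness for any Monte Carlo test. They cover $[0,1]$ with intervals, called p-value buckets, and report one of them. The probability that it misses $p$ is the \textit{resampling risk}. They prove that a uniform bound on this risk is compatible with a bounded runtime exactly when the buckets overlap. They also bound the effort from below and ask which algorithm is best. Near a threshold $\alpha$ their bound is of order $1/\alpha$, which is severe at the thresholds used in multiple testing. However, it only concerns algorithms that see nothing but exceedance indicators. It leaves open how much effort a given test really requires.

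Exact algorithms for Fisher's test have a long history, including the network algorithm of \cite{MP}. Recursions of this kind can be run in time $\exp(O(\sqrt N))$ for a table with $N$ observations. This bound does not improve when only a bucket is wanted.

Methods for small permutation p-values include importance sampling \citep{Shi}, extrapolation \citep{Segal} and multilevel splitting \citep{Golikov}. These were developed mainly for two-sample problems. Worst-case guarantees are available where dynamic programming applies, as for the log-rank test \citep{Vandin}. For Fisher's test on general tables, we know of no earlier guarantee of the form $N^{O(1)}\alpha^{-o(1)}$.

In this article we show that time $N^{O(1)}\exp(O(\sqrt{\log(1/\alpha)}))$ suffices for every table, provided the buckets have a fixed relative overlap. In effect, the sample size in the exponent of the exact recursions is replaced by $\log(1/\alpha)$. We also show that the power $1/2$ is optimal under the randomized exponential time hypothesis.

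The upper bound rests on a dichotomy. Exponential tilting moves the null distribution towards the uniform distribution on tables, and up to that point the tilted tables can be sampled efficiently. If the observed table lies further out, then the divergence between the two distributions is at most $\log(e/p)$. We prove that this divergence controls the number of observations that share a cell, outside the largest row and column. The p-value can then be approximated by sums over partitions of integers of size $O(\log(N/\alpha))$. The number of such partitions produces the square root.

Section~\ref{sec:general} states the main result, and Section~\ref{sec:estimators} describes the two estimators behind it. Section~\ref{sec:effort} gives the lower bound and a consequence for multiple testing. Section~\ref{sec:discussion} discusses limitations. The proofs are collected in Appendix~\ref{sec:proofs}.

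\section{General algorithm}
\label{sec:general}
\subsection{Setting}
Let $\T$ be the set of nonnegative integer $m\times n$ matrices with row sums $r_1\ge\dots\ge r_m\ge1$, column sums $c_1\ge\dots\ge c_n\ge1$ and total $N$, where $m,n\ge2$. Under independence, a table $x\in\T$ has conditional probability
\[
P(x)=\frac{\prod_i r_i!\prod_j c_j!}{N!}\,e^{-F(x)},\qquad F(x)=\sum_{i,j}\log x_{ij}!.
\]
Let $t$ be the value of $F$ at the observed table. The p-value of Fisher's test is
\[
p=P(F\ge t),
\]
the total probability of the tables that are no more likely than the observed one. We use this definition exactly, with no tolerance for near ties.

Effort is measured in bit operations. Throughout, $c$ and $C$ denote positive absolute constants whose values may change. Numbered constants keep their values.

\begin{theorem}
\label{thm:main}
There is a randomized algorithm which, given any table and $\alpha,\gamma,\epsilon\in(0,1/2]$, returns $\hat p\in[0,1]$ such that
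\begin{equation}
\label{eq:goal}
|\hat p-p|\le\gamma\max(p,\alpha)
\end{equation}
with probability at least $1-\epsilon$. On every run its effort is at most
\begin{equation}
\label{eq:effort}
(N/\gamma)^{C}\exp\bigl(C\sqrt{\log(1/\alpha)}\bigr)\log(1/\epsilon).
\end{equation}
The exponential factor can be omitted if condition \eqref{eq:switch} below holds.
\end{theorem}

\subsection{Overlapping buckets}
We say that a finite set of buckets $\J$ has \textit{resolution} $(\alpha,\gamma)$, with $\alpha,\gamma\in(0,1/2]$, if for every $z\in[0,1]$ some bucket contains
\[
I(z)=\{q\in[0,1]:|q-z|\le\gamma\max(z,\alpha)\}.
\]
Thus $\alpha$ plays the role of the lowest threshold and $\gamma$ that of the relative overlap. By compactness, every finite set of overlapping buckets has some resolution. In \cite{GHD}, the extended buckets $\J^\ast$ have resolution $(10^{-3},0.04)$ and the screening buckets $\J^s$ have resolution $(10^{-7},1/4)$.

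If \eqref{eq:goal} holds with $\gamma/2$ in place of $\gamma$, then $\max(p,\alpha)\le2\max(\hat p,\alpha)$, and so $p\in I(\hat p)$. Reporting a bucket that contains $I(\hat p)$ gives the following.

\begin{corollary}
\label{cor:buckets}
For buckets of resolution $(\alpha,\gamma)$, Fisher's exact test can be implemented with resampling risk at most $\epsilon$ for every table, and with effort bounded by \eqref{eq:effort}.
\end{corollary}

\subsection{The general construction}
Call a cell $(i,j)$ \textit{inner} if $i,j\ge2$. The first row and the first column form the \textit{border}. With the expected counts $\mu_{ij}=r_ic_j/N$, define
\[
D=\sum_{\substack{i,j\ge2\\ r_i,c_j\ge2}}\min(\mu_{ij},\mu_{ij}^2).
\]
This measures how many observations are expected to share an inner cell with another observation.

Let $U$ be the uniform distribution on $\T$, whose contrast with $P$ was studied by \cite{DE}. Let $\KL$ denote the Kullback--Leibler divergence. The following inequality links our two estimators.

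\begin{theorem}
\label{thm:KL}
There is an absolute constant $C_1$ such that $D\le C_1\KL(U\|P)$ for all margins.
\end{theorem}

Put $\beta=\gamma\alpha$. The algorithm checks whether
\begin{equation}
\label{eq:switch}
D\ge C_1\log(e/\beta).
\end{equation}
If so, it uses the estimator of Section~\ref{sec:tilting}. Otherwise it uses that of Section~\ref{sec:collision}. It returns the median of $O(\log(1/\epsilon))$ independent runs, truncated to $[0,1]$. Theorem~\ref{thm:main} therefore follows from Propositions~\ref{prop:tilt} and~\ref{prop:coll} below.

\begin{example}
Suppose all expected counts are at least one, and no row or column holds more than $90\%$ of the observations. Then $D=(N-r_1)(N-c_1)/N\ge N/100$. For fixed $\gamma$ and large $N$, the effort is polynomial in $N$ for all thresholds down to $\alpha=e^{-cN}$.
\end{example}

\section{Construction of the estimators}
\label{sec:estimators}
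\subsection{The tilting approach}
\label{sec:tilting}
For $\lambda\in[0,1]$ let $\pi_\lambda(x)=P(x)e^{\lambda F(x)}/Z_\lambda$, where $Z_\lambda=\E_Pe^{\lambda F}$. Then $\pi_0=P$, $\pi_1=U$, and
\begin{equation}
\label{eq:IS}
p=Z_\lambda e^{-\lambda t}q_\lambda,\qquad q_\lambda=\E_{\pi_\lambda}\bigl[e^{-\lambda(F-t)}\I(F\ge t)\bigr].
\end{equation}
To use \eqref{eq:IS} we must sample from $\pi_\lambda$, and $q_\lambda$ must not be too small. A Poincar\'e inequality serves both purposes.

A \textit{swap} subtracts one from two positive entries $x_{ij},x_{i'j'}$ with $i\ne i'$ and $j\ne j'$, and adds one to $x_{ij'}$ and $x_{i'j}$ \citep{DG}. We write $x\sim x'$ if two tables differ by a swap.

\begin{lemma}
\label{le:poincare}
For $0\le\lambda\le1-N^{-2}$ and every $f:\T\to\mathbb R$,
\[
\Var_{\pi_\lambda}f\le N^C\sum_{x\in\T}\pi_\lambda(x)\sum_{x'\sim x}\bigl(f(x)-f(x')\bigr)^2.
\]
\end{lemma}

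We do not claim the polynomial-time sampling of tables as new. It belongs to the circle of results around the approximation scheme of \cite{OpenAI} for common bases of two matroids. To our knowledge the idea of our proof, which builds a flow one coordinate at a time and controls it by a quadratic form with one positive eigenvalue, also originates there. We give a complete proof because we need the inequality itself.

Let $\mathcal L=\{kN^{-2}:k=0,\dots,N^2-1\}$. Lemma~\ref{le:poincare} and Theorem~\ref{thm:KL} yield the dichotomy described in Section~\ref{sec:intro}.

\begin{lemma}
\label{le:dichotomy}
There is an absolute constant $C_2$ such that, for every observed table, either $q_\lambda\ge N^{-C_2}$ for some $\lambda\in\mathcal L$, or $D\le C_1\log(e/p)$.
\end{lemma}

Under \eqref{eq:switch}, the second alternative implies $p\le\beta$, and then zero is an acceptable estimate.

\begin{proposition}
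\label{prop:tilt}
If \eqref{eq:switch} holds, then \eqref{eq:goal} can be achieved with probability at least $3/4$ and effort $(N/\gamma)^C$.
\end{proposition}

\subsection{The collision approach}
\label{sec:collision}
Entries equal to $0$ or $1$ do not contribute to $F$. Call the multiset of entries of a matrix that are at least $2$ its \textit{type}. Then $F$ is determined by the border and the type of the inner table. Let
\[
X=\sum_{i,j\ge2}x_{ij}\,\I(x_{ij}\ge2)
\]
be the size of that type. A \textit{pattern} is a matrix $u$ on the inner cells with entries in $\{0,2,3,\dots\}$. Write $|u|=\sum u_{ij}$ and $\binom xu=\prod\binom{x_{ij}}{u_{ij}}$. We obtain the law of the type by inclusion and exclusion over patterns. The expansion can be truncated once $|u|$ is large compared with $D$.

\begin{lemma}
\label{le:truncate}
For every $K\ge0$,
\[
P(X>K)\le\sum_{|u|>K}2^{|u|}\,\E_P\binom xu\le2^{-K}e^{119D},
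\]
where the sum is over patterns.
\end{lemma}

The border can contribute very many different values to $F$, so we round its contribution. We must then show that not too much probability lies just below $t$. Let $Y$ be the sum of the inner entries in columns with $c_j\ge2$. Let $Y'$ be the sum of the inner entries in rows with $r_i\ge2$.

\begin{lemma}
\label{le:improve}
With $\eta=N^{-4}/2$,
\[
P(F\ge t-\eta)\le2N^8p+P\bigl(\min(Y,Y')\le3X/2+1\bigr).
\]
\end{lemma}

If $Y$ and $Y'$ both have large means, the last term is negligible. If one of them has a small mean, we use a direct recursion with nonnegative terms instead.

\begin{proposition}
\label{prop:coll}
If \eqref{eq:switch} fails, then \eqref{eq:goal} can be achieved with probability at least $3/4$ and effort $(N/\gamma)^C\exp(C\sqrt{\log(1/\alpha)})$.
\end{proposition}

\section{Computational effort}
\label{sec:effort}
\subsection{A lower bound on the effort}
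An algorithm that sees the table faces no statistical obstacle, so a lower bound has to be computational. We use the \textit{randomized exponential time hypothesis}: for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$. By the sparsification lemma of \cite{IPZ}, this excludes time $2^{o(s)}$ for formulas with $s$ clauses.

\begin{theorem}
\label{thm:lower}
Assume the randomized exponential time hypothesis, and fix $\delta\in(0,1/2)$ and $R>1$. No randomized algorithm that is given a table and a threshold $\alpha$ can distinguish $p\le\alpha$ from $p\ge R\alpha$ with error probability at most $1/3$ and effort
\[
N^{O(1)}\exp\bigl(O((\log(1/\alpha))^{1/2-\delta})\bigr).
\]
The same holds for the exact conditional p-values of Pearson's chi-squared statistic and of the likelihood ratio statistic.
\end{theorem}

As $R$ is arbitrary, widening the buckets by a constant factor does not help. In the hard instances, $\log(1/\alpha)$ grows like a power of $N$.

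The link between extreme tables and packing problems is known from minimum entropy coupling \citep{KSS}. To obtain the power $1/2$, we need a packing instance of total size only about $s^2$. We construct it by embedding the formula in a grid of high dimension, in the spirit of \cite{MS}, and encoding positions by the device of \cite{Behrend}.

\subsection{Application to multiple testing}
Suppose $h$ tables, each with at most $N$ observations, are tested at the Bonferroni threshold $\alpha=0.05/h$, using buckets of fixed relative overlap. Apply Corollary~\ref{cor:buckets} with risk $\epsilon/h$ for a fixed $\epsilon$. With probability at least $1-\epsilon$ all reported buckets are correct, and each table costs $N^{O(1)}h^{o(1)}$ operations. A method based on exceedance indicators needs at least of order $h$ samples for every table whose p-value is near the threshold.

\section{Discussion}
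\label{sec:discussion}
For Fisher's exact test, the cost $1/\alpha$ is a feature of plain simulation and not of the test. Up to factors polynomial in $N$, and subject to the hypothesis of Theorem~\ref{thm:lower}, the best possible power of $\log(1/\alpha)$ in the exponent of the worst-case effort is $1/2$.

We have not optimized the constants. The degree obtained in Lemma~\ref{le:poincare} is too large for the guaranteed run lengths to be used in software. The effort is also polynomial in the sample size, and not in the number of digits of the entries.

Several questions remain. What is the true order of the constant in Lemma~\ref{le:poincare}? Does Theorem~\ref{thm:main} hold for Pearson's statistic and the likelihood ratio statistic? For these we have only the lower bound, since their tilted cell weights need not be log-concave. Finally, what happens for tables with three or more factors?

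\appendix
\section*{Appendix}
\section{Proofs}
\label{sec:proofs}
We first collect some standard facts. Give row $i$ a set of $r_i$ tokens and column $j$ a set of $c_j$ tokens. A uniformly random bijection $\sigma$ from row tokens to column tokens produces a table with law $P$. Write $(a)_k=a(a-1)\cdots(a-k+1)$. For a nonnegative integer matrix $u$ with row sums $\kappa_i$ and column sums $\nu_j$, counting tokens gives
\begin{equation}
\label{eq:moments}
\E_P\binom xu=\frac{\prod_i(r_i)_{\kappa_i}\prod_j(c_j)_{\nu_j}}{(N)_{|u|}\prod_{i,j}u_{ij}!},
\end{equation}
read as zero if $|u|>N$. In particular, within one row, $\E_P\prod_j(x_{ij})_{u_j}\le\prod_j\mu_{ij}^{u_j}$.

A hypergeometric variable $H$ with $R$ draws obeys the usual binomial tail bounds \citep[Theorem~4]{Hoeffding}:
\begin{equation}
\label{eq:tails}
\begin{gathered}
P(H\le\E H/2)\le e^{-\E H/8},\qquad P(|H-\E H|\ge R/4)\le2e^{-R/8},\\
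P(H\ge s)\le2^{-s}\quad\text{for }s\ge6\E H.
\end{gathered}
\end{equation}

We have $0\le F\le\log N!\le N^2$, $|\T|\le N!$ and $P(x)\ge1/N!$. A table admits fewer than $N^2/2$ swaps. A swap multiplies $e^F$ by a ratio of two integers in $[1,N^2]$. Logarithms and exponentials are evaluated to polynomially many bits, which has a negligible effect on the errors below.

\begin{proof}[Proof of Theorem~\ref{thm:KL}]
We split the divergence over small blocks and bound the contribution of each block from below.

\textit{Step 1: splitting.} Let $g_1,g_2,\dots$ be positive functions that depend on the restrictions of $\sigma$ to disjoint sets of row tokens. Then
\begin{equation}
\label{eq:BL}
\E\prod_k g_k^{1/2}\le\prod_k(\E g_k)^{1/2}.
\end{equation}
This is due to \cite{CLL} and \cite{BCLM}, and we recall the argument. Evolve every $g_k$ under the semigroup of the random transposition walk. Transpositions form a conjugacy class, so the walk can equally be viewed as acting on column tokens. Hence each $g_k$ continues to depend on the same row tokens only. Put $g=\prod_kg_k^{1/2}$. With $\tau$ a uniform transposition, the time derivative of $\E g$ is
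\[
\E\Bigl[g(\sigma)\sum_k\tfrac12\Bigl(\frac{g_k(\sigma\tau)}{g_k(\sigma)}-1\Bigr)\Bigr].
\]
At most two of the ratios differ from one. By the inequality of arithmetic and geometric means, the derivative is at least $\E[g(\sigma\tau)-g(\sigma)]=0$. Letting time tend to infinity proves \eqref{eq:BL}.

A \textit{block} $B$ is the product of a pair of rows and a set of columns. Let $U_B$ and $P_B$ be the laws of the subtable on $B$. Consider a family of disjoint blocks whose row pairs are pairwise equal or disjoint. Apply \eqref{eq:BL} to the row pairs, and then to the column sets within each pair. This gives $\E_P\prod_B(U_B/P_B)^{1/4}\le1$. The variational inequality $\E_U\phi\le\KL(U\|P)+\log\E_Pe^\phi$ now yields
\begin{equation}
\label{eq:split}
\sum_B\KL(U_B\|P_B)\le4\,\KL(U\|P).
\end{equation}

\textit{Step 2: conditioning within a block.} Let $S$ be a function of the subtable on $B$ that determines its margins. Given $S$, the subtable is uniform under $U$, and has probability proportional to $1/\prod x_{ij}!$ under $P$. Let $\psi(S)$ be the divergence of the first conditional law from the second. The chain rule and the variational inequality give
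\begin{equation}
\label{eq:local}
\KL(U_B\|P_B)\ge-\log\E_Pe^{-\psi(S)}.
\end{equation}

Consider a $2\times2$ table with fixed margins, the smallest of which is $R$. One entry ranges over $0,\dots,R$ and has a hypergeometric law $h$ with $R$ draws. The values at distance at least $R/4$ from its mean have uniform probability at least $1/2$. By \eqref{eq:tails}, the divergence is therefore at least $R/16-2$. For $R\ge2$ we also have $h(0)h(2)\le h(1)^2/2$. By Pinsker's inequality, the divergence is then at least a positive number depending only on $R$. Together these bounds show that
\begin{equation}
\label{eq:minor}
\text{the divergence is at least $cR$ whenever $R\ge2$.}
\end{equation}

\textit{Step 3: large expected counts.} Let $L\ge4$ be a large absolute constant, and let $(i,j)$ be an inner cell with $\mu_{ij}\ge L$. Take $B=\{i-1,i\}\times\{j-1,j\}$, and let $S$ be its margins. We have $R\ge\min(x_{ij},x_{i-1,j-1})$ and $\mu_{i-1,j-1}\ge\mu_{ij}$. By \eqref{eq:tails} and \eqref{eq:minor},
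\[
\E_Pe^{-\psi(S)}\le2e^{-\mu_{ij}/8}+e^{-c\mu_{ij}/2}.
\]
For $L$ large enough, \eqref{eq:local} gives $\KL(U_B\|P_B)\ge c\mu_{ij}$. Apply \eqref{eq:split} to each of the four parity classes of $(i,j)$. It follows that these cells contribute at most $C\,\KL(U\|P)$ to $D$.

\textit{Step 4: small expected counts.} Fix $i\ge2$ with $r_i\ge2$. Let $H_i=\{j\ge2:c_j\ge2,\ \mu_{ij}<L\}$, and write $d(H)=\sum_{j\in H}\mu_{ij}^2$. If $d(H_i)<2L^2$, take $H=H_i$ and let $V$ be the set of all columns. Otherwise partition $H_i$ greedily into sets $H$ with $2L^2\le d(H)<5L^2$, and take $V=H$ for each. In both cases every $j\in H$ satisfies
\begin{equation}
\label{eq:room}
\sum_{l\in V\setminus\{j\}}\mu_{il}\ge1,\qquad\sum_{l\in V\setminus\{j\}}c_l\ge2.
\end{equation}
In the first case this holds because $2\le c_j\le N/2$ and $r_i\ge2$. In the second case the first sum is at least $(2L^2-L^2)/L$. We claim that the block $B=\{i-1,i\}\times V$ satisfies
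\begin{equation}
\label{eq:claim}
\KL(U_B\|P_B)\ge c\,d(H).
\end{equation}
Applying \eqref{eq:split} separately to even and odd $i$ then completes the proof.

Put $k_l=x_{i-1,l}+x_{il}$, and call $l\in V$ \textit{heavy} if $k_l\ge2$. If there are several heavy columns, the \textit{partner} of each is the next heavy column, or the preceding one in the case of the last. If there is only one, its partner consists of the first two columns of $V$ with $k_l=1$, provided they exist. Thus a heavy column $j$ has a partner exactly when $\sum_{l\in V\setminus\{j\}}k_l\ge2$.

A heavy column and its partner form a \textit{group}. The groups depend only on $(k_l)$, and they can be arranged in two families, each consisting of disjoint groups. For each family, let $S$ record $(k_l)_{l\in V}$, the row sums within each of its groups, and the entries of $B$ outside its groups. Given $S$, the groups are independent under both laws. So $\psi(S)$ is the sum of their divergences.

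Let $A=\sum_{j\in H}(x_{ij})_2$. Let $A'$ be the same sum, restricted to those $j$ that have a partner in which row $i-1$ has total at least $2$. We first show that $\E_PA'\ge c\,d(H)$.

We have $\E_P(x_{ij})_2\ge\mu_{ij}^2/4$. Condition on two given tokens of row $i$ being matched into column $j$. The total $G$ of row $i-1$ in $V\setminus\{j\}$ is then hypergeometric. By \eqref{eq:room} it has at least two draws, at least two marked tokens, and mean $\mu\ge1$. Hence $\E(G)_2\ge\mu^2/4$ and $\E[(G)_2^2]\le\mu^4+4\mu^3+2\mu^2\le7\mu^4$. By the Cauchy--Schwarz inequality, $G\ge2$ with probability at least $1/112$. Consequently
\[
\E_P\bigl[(x_{ij})_2\,\I(j\text{ has a partner})\bigr]\ge\mu_{ij}^2/448.
\]
Now condition instead on the set of column tokens matched to the two rows. This determines the partners, and row $i$ receives a uniform subset of size $r_i$. Given that two specified tokens of column $j$ go to row $i$, two specified tokens of the partner go to row $i-1$ with probability $(r_{i-1})_2/(r_{i-1}+r_i-2)_2\ge1/4$. Thus $\E_PA'\ge d(H)/1792$.

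By \eqref{eq:moments}, $\E_PA^2\le d(H)^2+(4L+2)d(H)\le C\,d(H)$. So for a large absolute constant $a_0$,
\[
P(A'>0,\ A\le a_0)\ge\frac{\E_PA'-\E_PA^2/a_0}{a_0}\ge c\,d(H).
\]
On this event some column $j$ has $2\le x_{ij}\le a_0$, and row $i-1$ has total at least $2$ in its partner. If the partner is one column, the group has divergence at least $c$ by \eqref{eq:minor}.

Otherwise the group has column sums $k,1,1$, and its total in row $i$ is $s=x_{ij}\le k$. There are four such subtables, with null probabilities proportional to $\binom ks,\binom k{s-1},\binom k{s-1},\binom k{s-2}$. Since $\binom ks\binom k{s-2}\le(1-1/a_0)\binom k{s-1}^2$, the divergence is again at least $c$.

Hence, for one of the two families, $\psi(S)\ge c$ with probability at least $c\,d(H)$. Now \eqref{eq:local} gives \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:poincare}]
We first prove an inequality in which the margins are enforced only by a penalty.

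Let $w(a)=(a!)^{\lambda-1}$ for $0\le a\le N$, and let $\tau=1/(2N^3)$. Whenever the arguments are in range,
\begin{equation}
\label{eq:w}
1/N\le w(a+1)/w(a)\le1,\qquad\sqrt{w(a-1)w(a+1)}\le(1-\tau)w(a).
\end{equation}
For $x$ in the box $\Lambda=\{0,\dots,N\}^{m\times n}$, put $w(x)=\prod w(x_{ij})$. Let $b(x)$ be the vector with one coordinate $\sum_jx_{ij}-r_i$ for each row and one coordinate $c_j-\sum_ix_{ij}$ for each column. Raising $x_{ij}$ by one adds $e_i-e_j$ to $b(x)$, where $e_i$ and $e_j$ are the unit vectors of row $i$ and column $j$. Define
\[
\theta=(3N^3)^{-11},\qquad G(b)=\theta^{\|b\|_1},\qquad W(x)=w(x)G(b(x)).
\]
Number the cells $k=1,\dots,mn$, and let $1_k$ be the indicator matrix of cell $k$. We claim that every $f:\Lambda\to\mathbb R$ with $\sum Wf=0$ satisfies
\begin{equation}
\label{eq:soft}
\sum_xW(x)f(x)^2\le\frac1{\tau\theta^2}\sum_k\sum_{x:\,x+1_k\in\Lambda}W(x)\bigl(f(x+1_k)-f(x)\bigr)^2.
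\end{equation}

\textit{Step 1: a quadratic form.} Add an index $0$ to the rows and columns, and set $e_0=0$. Define the symmetric matrix $M(x)$ by
\[
M_{uv}(x)=w(x)G(b(x)+e_u+e_v).
\]
Let $\delta_u$ be the unit vectors of the space on which it acts. Then $M_{00}=W$. Since $G$ is a product of log-concave functions of single coordinates, $M_{uv}M_{00}=M_{0u}M_{0v}$ for $u\ne v$, and $M_{uu}M_{00}\le M_{0u}^2$. Therefore
\begin{equation}
\label{eq:signature}
y^\top My\le(\delta_0^\top My)^2/W\quad\text{for all }y.
\end{equation}
If cell $k$ is $(i,j)$ and $x_{ij}=a<N$, then also
\begin{equation}
\label{eq:shift}
M(x)\delta_i/w(a)=M(x+1_k)\delta_j/w(a+1).
\end{equation}

\textit{Step 2: a flow.} Write $f=\sum_k\phi_k$, where the $\phi_k$ are the martingale differences obtained by revealing the entries in order, under the law proportional to $W$. We construct vectors $y_k(x)$, depending only on the first $k$ entries, such that
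\begin{equation}
\label{eq:balance}
{\sum}^{(k)}\delta_0^\top My_k=0.
\end{equation}
Here $\sum^{(k)}$ sums over the later entries, with the first $k$ fixed arbitrarily.

Start with $y_0=0$. If cell $k$ is $(i,j)$ and $a=x_{ij}$, set
\[
y_k=y_{k-1}+\phi_k\delta_0+z_k,\qquad z_k=\frac{J_a\delta_i-J_{a-1}\delta_j}{w(a)},\qquad\Phi_k(x)=\frac{J_aM_{0i}(x)}{w(a)}.
\]
The numbers $J_0,\dots,J_{N-1}$ will depend on the first $k-1$ entries, and $J_{-1}=J_N=0$. We take $\Phi_k=0$ outside $\Lambda$. By \eqref{eq:shift},
\begin{equation}
\label{eq:div}
\delta_0^\top Mz_k=\Phi_k(x)-\Phi_k(x-1_k),\qquad\sum_{a=0}^NMz_k=0,
\end{equation}
where all other entries are fixed in the last sum.

Given the first $k-1$ entries, let $\xi_a=\sum^{(k)}\delta_0^\top M(y_{k-1}+\phi_k\delta_0)$. By \eqref{eq:balance} for $k-1$ and the martingale property, $\sum_a\xi_a=0$. As $M_{0i}>0$, we can choose $J_a$ so that $\sum^{(k)}\Phi_k=-(\xi_0+\dots+\xi_a)$. This establishes \eqref{eq:balance} for $k$.

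For $k=mn$, \eqref{eq:balance} says that $\delta_0^\top My_{mn}=0$ at every $x$. Multiply this by $f(x)$, sum over $x$ and use \eqref{eq:div}. We obtain
\begin{equation}
\label{eq:flow}
\sum_xWf^2=\sum_k\sum_x\Phi_k(x)\bigl(f(x+1_k)-f(x)\bigr).
\end{equation}

\textit{Step 3: the energy of the flow.} Let $Q_k=\sum_xy_k^\top My_k$ and $E_k=\sum_xz_k^\top Mz_k$. Evaluate the quadratic form on both sides of $y_k-\phi_k\delta_0=y_{k-1}+z_k$, and sum over $x$. The cross term on the left vanishes by \eqref{eq:balance}, and the one on the right by \eqref{eq:div}. Thus
\[
Q_k+\sum_xW\phi_k^2=Q_{k-1}+E_k.
\]
We have $Q_0=0$, and $Q_{mn}\le0$ by \eqref{eq:signature}. Hence $\sum_kE_k\le\sum_xWf^2$.

To bound $E_k$ from below, fix all entries except the $k$th, and let $w'$ be the product of their weights. Let $s_a$ be the value of $G(b(x)+e_i+e_j)$ when $x_{ij}=a$. Then $M_{ii}$, $M_{ij}$ and $M_{jj}$ equal $w'w(a)$ times $s_{a+1}$, $s_a$ and $s_{a-1}$, respectively. Collecting the coefficient of each $s_a$ gives
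\[
\sum_{a=0}^Nz_k^\top Mz_k
=w'\sum_{a=0}^Ns_a\Bigl(\frac{J_{a-1}^2}{w(a-1)}-\frac{2J_{a-1}J_a}{w(a)}+\frac{J_a^2}{w(a+1)}\Bigr)
\ge\tau w'\sum_{a=0}^{N-1}\frac{s_aJ_a^2}{w(a)}.
\]
Terms containing $J_{-1}$ or $J_N$ are omitted, and the inequality follows from \eqref{eq:w}. Since $G(b+e_i)^2/G(b)\le\theta^{-2}G(b+e_i+e_j)$, we get $E_k\ge\tau\theta^2\sum_x\Phi_k^2/W$. The Cauchy--Schwarz inequality in \eqref{eq:flow} now proves \eqref{eq:soft}.

\textit{Step 4: exact margins.} Let $x\in\Lambda$ and $d=\|b(x)\|_1$. Remove units from overfull rows and columns. Then add units where a deficient row meets a deficient column. This yields $\bar x\in\T$ with $\|x-\bar x\|_1\le2d$.

The $\ell_1$ distance between two distinct tables can be reduced by at least two with one swap. To see this, take an entry that is too large, an entry in its row that is too small, and an entry in the column of the latter that is too large. The tables $\bar x$ and $\overline{x+1_k}$ are within distance $4d+5$. So they are joined by a simple path of at most $2d+2$ swaps.

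Every table $x'$ on this path is within distance $10d+8$ of $x$. By \eqref{eq:w}, $W(x)\le\theta^dN^{10d+8}w(x')$. For given $x'$ and $d$ there are at most $(3N^2)^{10d+8}$ possible $x$, and at most $N^2$ possible $k$.

Given $f:\T\to\mathbb R$, apply \eqref{eq:soft} to the centred version of $x\mapsto f(\bar x)$. The left side is at least $\bigl(\sum_{x\in\T}w(x)\bigr)\Var_{\pi_\lambda}f$. By the Cauchy--Schwarz inequality along the paths, the right side is at most
\[
\frac{N^2}{\tau\theta^2}\sum_{d\ge0}(2d+2)(3N^3)^{8-d}\sum_{x'\in\T}w(x')\sum_{x''\sim x'}\bigl(f(x')-f(x'')\bigr)^2.
\]
The factor in front of the sum over $x'$ is at most $N^C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:dichotomy}]
Suppose first that $U(F\ge t)<N^{-2}$. The observed table has null probability at least $p/|\T|$, and so does every table with $F<t$. For those tables $\log(U/P)\le\log(1/p)$. For all others $\log(U/P)\le N^2$. Thus $\KL(U\|P)\le\log(e/p)$, and Theorem~\ref{thm:KL} gives the second alternative.

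Now suppose that $U(F\ge t)\ge N^{-2}$. Increasing $\lambda$ by $N^{-2}$ changes $\pi_\lambda$ pointwise by a factor in $[1/e,e]$. So there is a smallest $\lambda\in\mathcal L$ with $\pi_\lambda(F\ge t)\ge N^{-2}/e$. If $\lambda=0$, then $q_0\ge N^{-2}/e$.

If $\lambda>0$, then $\pi_\lambda(F\ge t)\le N^{-2}\le1/4$ by minimality. So $\I(F\ge t)$ has variance at least $cN^{-2}$, and we apply Lemma~\ref{le:poincare} to it. A swap that crosses the level $t$ has one end in $\{t\le F\le t+2\log N\}$, and the probabilities of its two ends differ by a factor of at most $N^2$. Hence this set has $\pi_\lambda$-probability at least $N^{-C}$. On it the integrand in \eqref{eq:IS} is at least $N^{-2}$, which gives the first alternative.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tilt}]
For $\lambda\in\mathcal L$, consider the lazy Metropolis chain for $\pi_\lambda$ that proposes a swap on two uniformly chosen cells. Each admissible swap is carried out with probability at least $N^{-C}$. By Lemma~\ref{le:poincare} the spectral gap is at least $N^{-C}$. Moreover $\min\pi_\lambda\ge(N!)^{-2}$. So $N^C\log(1/\xi)$ steps from the observed table give a sample within total variation distance $\xi\le1/2$ of $\pi_\lambda$ \citep[Chapter~12]{LP}.

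Each $q_\lambda$ is the mean under $\pi_\lambda$ of a variable in $[0,1]$. Each ratio $Z_{\lambda+N^{-2}}/Z_\lambda$ is the mean of $e^{F/N^2}\in[1,e]$. With $(N/\gamma)^C$ samples we can therefore estimate all $q_\lambda$ to additive error $\gamma N^{-C_2}/10$, and all ratios to relative error $\gamma/(10N^2)$, with probability at least $3/4$. As $Z_0=1$, this gives every $Z_\lambda$ to relative error $\gamma/9$.

If some estimate of $q_\lambda$ is at least $N^{-C_2}/2$, insert the estimates for that $\lambda$ into \eqref{eq:IS}. The relative error is less than $\gamma$. Otherwise return zero. In that case Lemma~\ref{le:dichotomy} and \eqref{eq:switch} imply $p\le\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:truncate}]
If $X>K$, the inner entries that are at least $2$ form a pattern $u$ with $|u|>K$ and $\binom xu=1$. This proves the first inequality.

By \eqref{eq:moments} and $(N)_k\ge(N/e)^k$, we have $\E_P\binom xu\le\prod(e\mu_{ij})^{u_{ij}}/u_{ij}!$. The expectation vanishes unless $u$ is supported on the cells that enter the definition of $D$. Taking the product over those cells,
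\[
\sum_u4^{|u|}\E_P\binom xu\le\prod\bigl(e^{4e\mu_{ij}}-4e\mu_{ij}\bigr)\le e^{16e^2D},
\]
because $\log(e^z-z)\le\min(z,z^2)$ for $z\ge0$. Finally, $16e^2<119$ and $2^{|u|}\le2^{-K}4^{|u|}$ for $|u|>K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:improve}]
Call a table \textit{stuck} if no sequence of at most two swaps strictly increases $F$. Call an inner cell with entry $1$ a \textit{unit}. A stuck table has the following two properties.

(a) At most one column contains both a unit and a positive entry in row $1$. Suppose that $j$ and $j'$ were two such columns, with $x_{1j}\le x_{1j'}$ and a unit at $(i,j')$. The swap that lowers $x_{1j}$ and $x_{ij'}$ would multiply $e^F$ by $(x_{ij}+1)(x_{1j'}+1)/x_{1j}>1$. The same statement holds with rows and columns exchanged.

(b) There cannot be both a row $i$ with two units and a column $j$ with two units. If $x_{ij}\ge1$, swap a unit of row $i$ with a unit of column $j$, choosing both different from $(i,j)$. If $x_{ij}=0$, carry out two such swaps. In both cases $e^F$ would at least double.

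Suppose that no column of a stuck table has two units. A column with $c_j\ge2$ that contains a unit must then have a positive entry in row $1$, or an inner entry of at least $2$. By (a) there are at most $1+X/2$ such columns, so $Y\le3X/2+1$. Similarly $Y'\le3X/2+1$ if no row has two units. By (b), every stuck table satisfies $\min(Y,Y')\le3X/2+1$.

Two swaps multiply $e^F$ by a ratio of integers in $[1,N^4]$. So a strict increase of $F$ is at least $\log(1+N^{-4})\ge\eta$. Hence every table with $F\ge t-\eta$ that is not stuck is within two swaps of a table with $F\ge t$. The latter has at most $N^4$ tables within two swaps, each at most $N^4$ times as likely. The lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coll}]
Since \eqref{eq:switch} fails, we can choose an integer $K$ with $2\le K\le C\log(N/\beta)$ such that
\[
\zeta:=2^{-K}e^{119D}\le(\beta/N)^{30}.
\]
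We have $\sqrt K\le C\sqrt{\log(1/\alpha)}+C\log(N/\gamma)$. It thus suffices to achieve effort $(N/\gamma)^Ce^{C\sqrt K}$.

The integers up to $48K$ have at most $e^{C\sqrt K}$ partitions in total. For such partitions $\kappa,\nu,\rho$, let $h(\kappa,\nu,\rho)$ be the number of nonnegative integer matrices with row sums $\kappa$, column sums $\nu$ and type $\rho$. Permuting the margins or inserting zero margins does not change this number.

All values of $h$ can be computed with effort $e^{C\sqrt K}$ by filling in the matrix one cell at a time, row by row. The number of completions depends only on the current row, its remaining sum, and three multisets. These are the type so far, and the remaining sums of the columns already visited and not yet visited in that row.

\textit{Case 1: $\min(\E_PY,\E_PY')<8K$.} After transposing if necessary, $\E_PY<8K$. As $Y$ is hypergeometric, \eqref{eq:tails} gives $P(Y>48K)\le\zeta$. It is enough to approximate $P(F\ge t,\ Y\le48K)$ to relative error $\gamma/2$.

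Let $H=\{j\ge2:c_j\ge2\}$, and let $s$ be the number of columns $j\ge2$ with $c_j=1$. Let $\kappa_i$, $\nu_j$ and $\rho$ be the row sums, column sums and type of the subtable on $\{2,\dots,m\}\times H$, whose total is $Y$. Let $s_i$ be the total of row $i$ in the $s$ columns just mentioned. Then $s_i=r_i-\kappa_i-x_{i1}$ for $i\ge2$, while $s_1=s-\sum_{i\ge2}s_i$ and $x_{11}=c_1-\sum_{i\ge2}x_{i1}$. All of these must be nonnegative.

The tables with given $(\kappa_i)$, $(\nu_j)$, $(x_{i1})$ and $\rho$ share the value
\begin{equation}
\label{eq:label}
e^F=\prod_{i\ge1}x_{i1}!\prod_{j\in H}(c_j-\nu_j)!\prod_{a\in\rho}a!.
\end{equation}
Their total probability is
\begin{equation}
\label{eq:weight}
\frac{\prod r_i!\prod c_j!}{N!}\cdot\frac{s!}{\prod_{i\ge1}s_i!}\cdot h(\kappa,\nu,\rho)\,e^{-F}.
\end{equation}
Choose $(\kappa_i,x_{i1})$ row by row, then $\nu_j$ column by column, and finally $\rho$. Remember only the partial sums of the $x_{i1}$ and the $s_i$, and the multisets of nonzero $\kappa_i$ and $\nu_j$. This defines a layered graph with at most $2N$ layers and size $N^Ce^{C\sqrt K}$. Its arcs carry integer labels and nonnegative rational weights, whose products along a path are \eqref{eq:label} and \eqref{eq:weight}.

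We now round as in the counting of knapsack solutions \citep{GKMSVV}. For a node $v$, let $T_v(z)$ be the total weight of the paths to $v$ whose label product is at least $z$. Then $T_v(z)$ is the sum, over incoming arcs $(v',v)$, of the arc weight times $T_{v'}(z/\text{label})$. Evaluate this recursion, rounding nonzero values down to powers of $1+\gamma/(10N)$ at each node.

The functions are nonincreasing, and their nonzero values lie between $\exp(-N^C)$ and $\exp(N^C)$. So each has at most $(N/\gamma)^C$ steps, whose integer locations are stored exactly. The value at the last node and $z=e^t$ has relative error at most $\gamma/2$.

\textit{Case 2: $\min(\E_PY,\E_PY')\ge8K$.} By \eqref{eq:tails}, $P(\min(Y,Y')\le2K)\le2e^{-K}\le2\zeta$. Lemmas~\ref{le:truncate} and~\ref{le:improve} then give
\begin{equation}
\label{eq:near}
P(F\ge t-\eta)\le2N^8p+3\zeta.
\end{equation}
Define $\tilde F$ by replacing $\log a!$, for each $a\ge2$, with a multiple of $\eta/N$ in $[\log a!,\log a!+2\eta/N]$. At most $N/2$ cells are affected, so $F\le\tilde F\le F+\eta$. The event $A=\{\tilde F\ge t,\ X\le K\}$ satisfies
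\begin{equation}
\label{eq:sandwich}
\{F\ge t,\ X\le K\}\subseteq A\subseteq\{F\ge t-\eta\}.
\end{equation}
The \textit{summary} of a table consists of its border and its inner type. It determines $F$, $\tilde F$ and $X$.

For a type $\rho$, Newton's interpolation formula on the inner table reads
\[
\I(x\text{ has inner type }\rho)=\sum_ua(u,\rho)\binom xu,\qquad
a(u,\rho)=\sum_{v\le u}(-1)^{|u|-|v|}\binom uv\,\I(v\text{ has type }\rho).
\]
Changing an entry of $v$ from $0$ to $1$ does not change its type. So $a(u,\rho)=0$ unless $u$ is a pattern. Moreover, $\sum_\rho|a(u,\rho)|\le2^{|u|}$. For a pattern, $a(u,\rho)$ depends only on $\rho$ and the type of $u$. If $|u|\le K$, it can be computed with effort $e^{C\sqrt K}$ by choosing the entries of $v$ in turn and recording the type so far.

Truncate the formula to $|u|\le K$, take expectations given the border, and multiply by the probability of the border. This defines a signed measure $\tilde P$ on summaries. By Lemma~\ref{le:truncate},
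\begin{equation}
\label{eq:l1}
\sum_{\text{summaries }\omega}|\tilde P(\omega)-P(\omega)|\le\zeta.
\end{equation}

We claim that $\tilde P(A)$ can be computed exactly with effort $N^Ce^{C\sqrt K}$, and that this remains true when the type and any border entries are prescribed. Put $r_i'=r_i-x_{i1}$ and $c_j'=c_j-x_{1j}$ for $i,j\ge2$, and let $N'$ be their common total. Then $x_{11}=r_1+c_1-N+N'$, and the border has probability
\[
\frac{\prod r_i!\prod c_j!}{N!}\cdot\frac{N'!}{x_{11}!}\prod_{i\ge2}\frac1{x_{i1}!\,r_i'!}\prod_{j\ge2}\frac1{x_{1j}!\,c_j'!}.
\]
Given the border, the inner table has the null law for the margins $r',c'$, so \eqref{eq:moments} applies to it.

Sum over the patterns with given margin vectors $(\kappa_i)$ and $(\nu_j)$. The result is $\prod(r_i')_{\kappa_i}\prod(c_j')_{\nu_j}$ times a coefficient computable from $h$ and $a$. This coefficient depends only on $N'$, $\rho$ and the multisets of nonzero $\kappa_i$ and $\nu_j$. The remaining sum can therefore be carried out row by row and column by column. We need only record these two multisets, the partial sums of the $r_i'$ and the $c_j'$, and the partial value of $\tilde F$. The last of these takes at most $N^C$ values, which proves the claim.

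If $\tilde P(A)\le\beta/2$, return zero. This is acceptable because $p\le\tilde P(A)+2\zeta\le\beta$.

Otherwise, sample summaries in $A$ one coordinate at a time, as in \cite{JVV}. Choose first the type and then the border entries. At each step use probabilities proportional to the positive parts of the corresponding values of $\tilde P$. If all these parts vanish, give up and count the sample as having $F<t$.

For a given initial segment of a summary, its mass under $P$ restricted to $A$, times the total variation error of the next step, is at most the sum of $|\tilde P-P|$ over its completions. There are at most $2N$ steps. By \eqref{eq:l1}, a sample is thus within total variation distance $2N\zeta/P(A)$ of $P(\cdot\mid A)$.

Return $\tilde P(A)$ times the fraction of $CN^{16}\gamma^{-2}$ such samples that satisfy $F\ge t$. This condition is checked exactly, by comparing products of factorials. With probability at least $3/4$, the fraction is within $\gamma/(8N^8)$ of its mean. By \eqref{eq:near} and \eqref{eq:sandwich}, the error is then at most
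\[
\frac{\gamma}{8N^8}(2N^8p+3\zeta)+(2N+2)\zeta\le\gamma\max(p,\alpha).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textit{Step 1: extreme tables are packings.} Regard the rows as items of sizes $r_i$ and the columns as bins of sizes $c_j$. Every table satisfies
\[
\prod x_{ij}!\le\prod r_i!,\qquad\sum\frac{x_{ij}^2}{r_ic_j}\le n,\qquad\sum x_{ij}\log x_{ij}\le\sum r_i\log r_i.
\]
In each case equality holds exactly when every row has a single nonzero entry. Such a table is a \textit{packing}, that is, an assignment of items to bins that fills every bin exactly. Each packing has probability $\alpha:=\prod c_j!/N!$. If the observed table is a packing, then for all three tests $p$ equals $\alpha$ times the number of packings.

\textit{Step 2: from formulas to orientations.} Let $\varphi$ be a 3-SAT formula with $s$ clauses. Add an input $z$ and $\lceil\log_2R\rceil$ further inputs. Consider the circuit that accepts if all inputs are zero, or if $z=1$ and $\varphi$ is true. It accepts one known input. This is the only accepted input if $\varphi$ is unsatisfiable, and there are more than $R$ otherwise.

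Build the circuit from $O(s)$ NAND gates of bounded fan-out. Represent a gate with inputs $a,b$ and output $g$ by four new binary variables and the equations
\[
y_{00}+y_{01}+y_{10}+y_{11}=1,\quad y_{00}+y_{01}+a=1,\quad y_{00}+y_{10}+b=1,\quad y_{11}+g=1.
\]
Add an equation that sets the final output to $1$. The solutions correspond bijectively to the accepted inputs.

We turn this system into a graph with edge weights and vertex targets. For a variable that occurs $k$ times, create vertices $v,v'$ with target $k$, joined by an edge of weight $k$. For an equation in $q$ variables, create vertices $e,e'$ with targets $1$ and $q-1$. For each occurrence, add edges $ve$ and $v'e'$ of weight one. Call an orientation \textit{valid} if the incoming weight at every vertex equals its target.

If $vv'$ points to $v$, the other edges at $v$ must point away from $v$, and the other edges at $v'$ must point towards $v'$. We read this as the value $1$, and the reverse situation as $0$. Then $e$ counts the ones in its equation and $e'$ counts the zeros. So valid orientations correspond bijectively to solutions.

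The graph has $O(s)$ vertices, and its degrees and weights are at most an absolute constant $\Delta$. The bijection is preserved if an edge is subdivided, with the edge weight as the target of the new vertex.

\textit{Step 3: embedding in a grid.} Fix a large integer $d$. Implicit constants may now depend on $d$. Let $L=\lceil s^{1/d}\rceil$, and place the vertices independently and uniformly in $\{1,\dots,L\}^d$. Route each edge in unit steps, correcting one coordinate after another.

A route visits a given point with probability at most $dL^{1-d}$. The edges can be split into $2\Delta$ matchings, within which the routes are independent. By a Chernoff bound and a union bound, with probability $1-o(1)$ every point lies on $O(L)$ routes.

Subdivide the edges along their routes, leaving alone any edge whose ends coincide. Call the resulting $O(sL)$ edges \textit{wires}, and give each wire the position of one of its ends. Colour the wires greedily with the integers $1,\dots,O(L)$, so that distinct wires within Euclidean distance $2\sqrt\Delta$ receive different colours.

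\textit{Step 4: from orientations to packings.} For a wire with position $u$, colour $\chi$ and weight $w$, create two items whose sizes have the digits
\[
(1,\ u_1,\dots,u_d,\ \|u\|^2,\ \chi,\chi^2,\dots,\chi^\Delta,\ \omega),\qquad\omega\in\{0,w\}.
\]
The first digit is the most significant. The radix of every other position is one more than $\Delta$ times the largest digit used there. For each vertex create a bin. Its last digit is the target of the vertex, and its other digits are the sums of those of the incident wires. Since $L^d=O(s)$, the total size of all items is
\[
N=O\bigl(sL\cdot L^{d+2+\Delta^2}\bigr)=O\bigl(s^{2+(3+\Delta^2)/d}\bigr).
\]

A valid orientation gives a packing: for each wire, put the item with $\omega=w$ at its head and the other item at its tail. Conversely, consider any packing, and the bin of a vertex with degree $q$ and position $v$. By the leading digit it holds at most $q\le\Delta$ items. So no carries occur, and all digit sums agree with those of the bin. In particular it holds exactly $q$ items.

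The sum of $\|u-v\|^2$ over these items is determined by the digit sums. It therefore equals the corresponding sum over the incident wires, which is at most $\Delta$. Hence all the items come from wires within distance $\sqrt\Delta$ of $v$. Such wires are identified by their colours, and the power sums determine the multiset of colours. So the bin holds exactly one item from each incident wire. The last digits show that the packing comes from a unique valid orientation.

\textit{Step 5: conclusion.} Take as the observed table the packing given by the known accepted input. Then $p=\alpha$ if $\varphi$ is unsatisfiable, and $p\ge R\alpha$ otherwise. Also $\log(1/\alpha)\le N\log N$. Choose $d$ so that
\[
\bigl(2+(3+\Delta^2)/d\bigr)(1/2-\delta)<1.
\]
An algorithm as in the theorem would then decide $\varphi$ with bounded error in time $2^{o(s)}$, contrary to the hypothesis.
\end{proof}

\begin{thebibliography}{99}
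\bibitem[Barthe et~al.(2011)]{BCLM} Barthe, F., Cordero-Erausquin, D., Ledoux, M. and Maurey, B. (2011). Correlation and Brascamp--Lieb inequalities for Markov semigroups. \textit{Int. Math. Res. Not.}, 2177--2216.
\bibitem[Behrend(1946)]{Behrend} Behrend, F.~A. (1946). On sets of integers which contain no three terms in arithmetical progression. \textit{Proc. Natl. Acad. Sci. USA} 32, 331--332.
\bibitem[Carlen et~al.(2006)]{CLL} Carlen, E., Lieb, E.~H. and Loss, M. (2006). An inequality of Hadamard type for permanents. \textit{Methods Appl. Anal.} 13.
\bibitem[Diaconis and Efron(1985)]{DE} Diaconis, P. and Efron, B. (1985). Testing for independence in a two-way table: new interpretations of the chi-square statistic. \textit{Ann. Statist.} 13, 845--874.
\bibitem[Diaconis and Gangolli(1995)]{DG} Diaconis, P. and Gangolli, A. (1995). Rectangular arrays with fixed margins. In \textit{Discrete Probability and Algorithms}, 15--41. Springer.
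\bibitem[Freeman and Halton(1951)]{FH} Freeman, G.~H. and Halton, J.~H. (1951). Note on an exact treatment of contingency, goodness of fit and other problems of significance. \textit{Biometrika} 38, 141--149.
\bibitem[Gandy et~al.(2017)]{GHD} Gandy, A., Hahn, G. and Ding, D. (2017). Implementing Monte Carlo tests with p-value buckets. arXiv:1703.09305.
\bibitem[Golikov et~al.(2026)]{Golikov} Golikov, N., Sukhov, V., Korotkevich, G. and Sergushichev, A. (2026). Hash-augmented adaptive multilevel splitting Monte Carlo algorithm for accurate estimation of two-sample permutation test p-values. arXiv:2607.12853.
\bibitem[Gopalan et~al.(2011)]{GKMSVV} Gopalan, P., Klivans, A., Meka, R., \v{S}tefankovi\v{c}, D., Vempala, S. and Vigoda, E. (2011). An FPTAS for \#Knapsack and related counting problems. \textit{Proc. FOCS}, 817--826.
\bibitem[Hoeffding(1963)]{Hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.} 58, 13--30.
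\bibitem[Impagliazzo et~al.(2001)]{IPZ} Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? \textit{J. Comput. System Sci.} 63, 512--530.
\bibitem[Jerrum et~al.(1986)]{JVV} Jerrum, M., Valiant, L. and Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. \textit{Theoret. Comput. Sci.} 43, 169--188.
\bibitem[Kova\v{c}evi\'c et~al.(2015)]{KSS} Kova\v{c}evi\'c, M., Stanojevi\'c, I. and \v{S}enk, V. (2015). On the entropy of couplings. \textit{Inform. and Comput.} 242, 369--382.
\bibitem[Levin and Peres(2017)]{LP} Levin, D.~A. and Peres, Y. (2017). \textit{Markov Chains and Mixing Times}, 2nd ed. American Mathematical Society.
\bibitem[Marx and Sidiropoulos(2014)]{MS} Marx, D. and Sidiropoulos, A. (2014). The limited blessing of low dimensionality: when $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems. \textit{Proc. SoCG}, 67--76.
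\bibitem[Mehta and Patel(1983)]{MP} Mehta, C.~R. and Patel, N.~R. (1983). A network algorithm for performing Fisher's exact test in $r\times c$ contingency tables. \textit{J. Amer. Statist. Assoc.} 78, 427--434.
\bibitem[OpenAI(2026)]{OpenAI} OpenAI (2026). Approximate counting of common bases of two matroids. Preprint, github.com/openai/math.
\bibitem[Patefield(1981)]{Patefield} Patefield, W.~M. (1981). Algorithm AS 159: an efficient method of generating random $R\times C$ tables with given row and column totals. \textit{Appl. Statist.} 30, 91--97.
\bibitem[Segal et~al.(2016)]{Segal} Segal, B. et~al. (2016). Fast approximation of small p-values in permutation tests by partitioning the permutations. arXiv:1605.03992.
\bibitem[Shi et~al.(2016)]{Shi} Shi, Y. et~al. (2016). Efficiently estimating small p-values in permutation tests using importance sampling and cross-entropy method. arXiv:1608.00053.
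\bibitem[Vandin et~al.(2013)]{Vandin} Vandin, F., Papoutsaki, A., Raphael, B.~J. and Upfal, E. (2013). Accurate computation of survival statistics in genome-wide studies. arXiv:1309.4286.
\end{thebibliography}

\end{document}
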